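\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newcommand{\menge}[2]{\{{#1}~\big|~{#2}\}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\bd}{\operatorname{bdry}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\reli}{\operatorname{ri}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lspan}{\operatorname{span}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

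\begin{document}

\title{A short proof of the finite convergence of the Douglas--Rachford
algorithm when one set is a hyperplane or a halfspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke and Dao proved that the Douglas--Rachford algorithm terminates
for several pairs of sets in which the first set is a hyperplane or a
halfspace. We give one short argument for their epigraph, halfspace and
planar polyhedron theorems: the signed distance of the iterates to the
hyperplane is a concave sequence as long as it is positive. The argument
works in every dimension and, under Slater's condition, for every closed
convex second set.
\end{abstract}

\section{Introduction}

The Douglas--Rachford algorithm (DRA) goes back to \cite{DR56} and, in the
form used for feasibility problems, to Lions and Mercier \cite{LM79}.
In this paper,
\begin{equation}
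\boxed{\text{$X$ is a Euclidean space, $A,B\subseteq X$ are nonempty and
closed, and $A$ is convex.}}
\end{equation}
To find a point in $A\cap B$, the algorithm generates a \emph{DRA sequence}
\begin{equation}
\boxed{x_{n+1}\in Tx_n,\quad\text{where}\quad
T:=\Id-P_A+P_BR_A=\tfrac12(\Id+R_BR_A).}
\end{equation}
Here $P_C$ is the projector onto $C$, and $R_C:=2P_C-\Id$.
A sequence \emph{converges finitely} if it is eventually constant.

Building on work of Spingarn \cite{Spi85}, Bauschke, Dao, Noll, and Phan
\cite{BDNP} derived finite convergence from Slater's condition
$A\cap\inte B\neq\varnothing$ in two situations: $A$ affine and $B$ locally
polyhedral, and $A$ the horizontal hyperplane and $B$ an epigraph.
Arag\'on Artacho, Borwein, and Tam \cite{ABT} treated a finite set followed
by a halfspace. Bauschke and Dao \cite{BD} then added many cases. Their
results for convex sets begin with a halfspace and an epigraph
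\cite[Theorem~4.3]{BD}. They culminate in \cite[Theorem~8.7]{BD}, which
concerns a line or halfplane and a locally polyhedral set in $\RR^2$ and
does not require Slater's condition. The proof of this planar theorem uses
the epigraph theorem of \cite{BDNP}, two theorems on halfspaces, a theory
of locally identical sets, and a region-by-region study of rays and cones.

The closest later work is by Dao, Dressler, Liao, and Roshchina
\cite{DDLR}. They characterized finite convergence for two convex cones in
$\RR^2$, from which the planar theorem follows by localization. Their proof
determines the kernel of $T$, classifies the linear pieces of $T$, and
analyzes an induced map of the circle. For a subspace and the nonnegative
orthant, Pe\~na, Vera, and Zuluaga \cite{PVZ} gave a short proof of finite
convergence under Slater's condition.

\emph{Our aim is to obtain the theorems of Bauschke and Dao directly from
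the projection inequality.} The only other inputs are the convergence of
the DRA for convex sets and the formula for the normal cones of a
polyhedron (Section~\ref{s:aux}). The results are as follows.
\begin{itemize}
\item[\bf R1]
If $A$ is a hyperplane or a halfspace and $B$ is convex, then the DRA
converges finitely under Slater's condition, and also when $B$ is locally
polyhedral and touches $A$ from one side (Section~\ref{s:main}).
\item[\bf R2]
Theorems~4.3, 4.5 and 8.7 of \cite{BD} follow, the last one in every
dimension (Section~\ref{s:cor}). Read literally, \cite[Theorem~8.7]{BD}
includes two oblique lines, for which it is false. We determine the
exceptions exactly; in all of them $\inte B=\varnothing$.
\item[\bf R3]
Theorems~7.1 and 7.5 of \cite{BD}, in which $B$ is finite, also have short
proofs (Section~\ref{s:finite}).
\end{itemize}
Section~\ref{s:open} returns to the open problems of \cite{BD}.

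Three ideas are borrowed. Consecutive projections onto $B$ are compared in
the proof of \cite[Theorem~7.5]{BD} for finite sets, and the descent property
in \cite[Corollary~5.3]{BDNP} plays a similar role for epigraphs. A halfspace
is replaced by its boundary in the proof of \cite[Theorem~4.3]{BD}.
Finally, a normal vector that makes an acute angle with the other normal
vectors is Spingarn's device; see \cite[Lemma~2]{Spi85} and the proof of
\cite[Theorem~3.7]{BDNP}. What we add is the concavity inequality
\eqref{e:key} for arbitrary convex sets, its companion Lemma~\ref{l:half},
and the observation that Spingarn's vector confines the projections to one
side of the hyperplane, even without polyhedrality. We neither use nor
reprove the transfer principles in \cite[Sections~5 and~6]{BD}, and we do not
obtain the iteration bounds for planar cones found in \cite{BD,DDLR}.

Our notation is that of \cite{BC11}. In particular,
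$N_C(c):=\menge{v\in X}{(\forall y\in C)\ \scal{v}{y-c}\le0}$ is the normal
cone of a convex set $C$ at $c\in C$. We call $C$ \emph{polyhedral at} $c$ if
it coincides with a polyhedron in a neighbourhood of $c$. This is automatic
when $c\in\inte C$.

\section{Auxiliary results}
\label{s:aux}

\begin{fact}[Projection inequality]
\label{f:proj}
Let $C$ be nonempty, closed and convex. Then $P_C$ is single-valued and
nonexpansive, and $p=P_Cx$ if and only if $p\in C$ and $x-p\in N_C(p)$.
\end{fact}
\begin{proof}
See \cite[Theorem~3.14 and Proposition~4.8]{BC11}.
\end{proof}

\begin{fact}[Convergence of the DRA]
\label{f:cvg}
If $B$ is convex and $A\cap B\neq\varnothing$, then every DRA sequence
converges to a point in $\Fix T$.
\end{fact}
\begin{proof}
See \cite[Theorem~1]{LM79}.
\end{proof}

\begin{fact}[Normal cones of polyhedra]
\label{f:poly}
Let $C$ be convex and polyhedral at $c\in C$, and let $c_n\to c$ with
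$c_n\in C$. Then the following hold:
\begin{enumerate}
\item $N_C(c_n)\subseteq N_C(c)$ for all large $n$.
\item If $v_n\in N_C(c_n)$ and $v_n\to v$, then $v\in N_C(c_n)$ for all
large $n$.
\end{enumerate}
\end{fact}
\begin{proof}
Near $c$, the set $C$ is given by finitely many linear inequalities, all
active at $c$. For large $n$, the cone $N_C(c_n)$ is generated by the normals
of those active at $c_n$ \cite[Theorem~6.46]{RW}. This gives (i). Only
finitely many cones arise, and they are closed. Each one that omits $v$
contains $v_n$ for only finitely many $n$, which gives (ii).
\end{proof}

To a DRA sequence we attach the points
\begin{equation}
a_n:=P_Ax_n\quad\text{and}\quad b_n:=x_{n+1}-x_n+a_n\in P_BR_Ax_n.
\end{equation}
If $x_{n+1}=x_n$, then $a_n=b_n$. Hence the limit $x$ of a finitely
convergent DRA sequence always satisfies $x\in\Fix T$ and $P_Ax\in A\cap B$.
Note also that a DRA sequence stops once it reaches $A\cap B$.

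When $A$ is a hyperplane or a halfspace, we translate so that
\begin{equation}
\boxed{A=H:=\{u\}^\perp\quad\text{or}\quad
A=H_-:=\menge{x\in X}{\scal{x}{u}\le0},\quad\text{where }\|u\|=1.}
\end{equation}
We put $H_+:=-H_-$ and introduce the heights
\begin{equation}
t_n:=\scal{x_n}{u}\quad\text{and}\quad h_n:=\scal{b_n}{u}.
\end{equation}
If $A=H$, then $x_n=a_n+t_nu$ and $x_{n+1}=b_n+t_nu$, so
\begin{equation}
\label{e:step}
R_Ax_n=a_n-t_nu,\qquad b_n=a_{n+1}+h_nu,\qquad h_n=t_{n+1}-t_n.
\end{equation}
Since $P_{H_-}=P_H$ on $H_+$, a DRA sequence for $(H_-,B)$ that stays in
$H_+$ is also one for $(H,B)$, with the same $a_n$ and $b_n$.

\section{When $A$ is a hyperplane or a halfspace}
\label{s:main}

In this section and the next,
\begin{equation}
\boxed{\text{$B$ is convex and $A\cap B\neq\varnothing$.}}
\end{equation}
Both lemmas test the projection inequality at $b_n$ against the previous
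point $b_{n-1}$.

\begin{lemma}[Concavity]
\label{l:key}
Suppose that $A=H$, and let $n\ge1$. Then
\begin{equation}
\label{e:v}
v_n:=a_n-a_{n+1}-t_{n+1}u\in N_B(b_n)
\end{equation}
and
\begin{equation}
\label{e:key}
\|a_n-a_{n+1}\|^2\le t_{n+1}(h_{n-1}-h_n).
\end{equation}
In particular, if $(t_n)_\nnn$ is eventually constant, then so is
$(x_n)_\nnn$.
\end{lemma}
\begin{proof}
By \eqref{e:step}, $v_n=R_Ax_n-b_n$, which gives \eqref{e:v}, and
$b_{n-1}-b_n=a_n-a_{n+1}+(h_{n-1}-h_n)u$. Since $a_n-a_{n+1}\perp u$, the
inequality $\scal{v_n}{b_{n-1}-b_n}\le0$ is exactly \eqref{e:key}. If $(t_n)_\nnn$
is eventually constant, then eventually $h_n=0$, and so $a_{n+1}=a_n$.
\end{proof}

\begin{lemma}[Entering a halfspace]
\label{l:half}
Suppose that $A=H_-$ and that $x_n\in A$ for some $n\ge1$. Then
$x_{n+1}\in A\cap B$.
\end{lemma}
\begin{proof}
We have $x_n=b_{n-1}+su$ with $s:=\max\{t_{n-1},0\}$, and $x_{n+1}=P_Bx_n\in B$.
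For $v:=x_n-x_{n+1}$, Fact~\ref{f:proj} yields
$0\ge\scal{v}{b_{n-1}-x_{n+1}}=\|v\|^2-s\scal{v}{u}$.
So $v=0$ or $\scal{v}{u}>0$. In both cases $t_{n+1}\le t_n\le0$.
\end{proof}

\begin{theorem}[Finite convergence]
\label{t:main}
Let $A$ be $H$ or $H_-$, and suppose that one of the following holds:
\begin{enumerate}
\item $A\cap\inte B\neq\varnothing$ or $B\cap\inte A\neq\varnothing$.
\item $B$ is contained in $H_+$ or in $H_-$, and $B$ is polyhedral at every
point of $A\cap\bd B$.
\end{enumerate}
Then every DRA sequence converges finitely to a point $x\in\Fix T$ with
$P_Ax\in A\cap B$. In case {\rm(i)}, $x\in A\cap B$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:cvg}, $x_n\to x\in\Fix T$. Then $c:=P_Ax=P_B(2c-x)$ lies in
$A\cap B$, and we have $x-c\in N_A(c)$ and $c-x\in N_B(c)$. If $x\neq c$, the
hyperplane through $c$ with normal $x-c$ therefore separates $A$ from $B$.
Hence
\begin{equation}
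\label{e:xc}
x=c\in A\cap B\quad\text{in case (i).}
\end{equation}

Assume that the convergence is not finite. If $A=H_-$, then $t_n>0$ for all
$n\ge1$ by Lemma~\ref{l:half}, so after discarding $x_0$ we have a DRA
sequence for $(H,B)$. Thus \eqref{e:step} and Lemma~\ref{l:key} apply for
either choice of $A$. In particular, $(t_n)_\nnn$ is not eventually constant.
With $t:=\lim t_n$, we have $c\in H$, $x=c+tu$, and
\begin{equation}
h_n\to0,\qquad a_n\to c,\qquad b_n\to c,\qquad v_n\to-tu.
\end{equation}

\emph{Step 1: we may assume that $t_n>0$ for all large $n$.}
This is already known if $A=H_-$, so let $A=H$. It suffices to show that
$(b_n)_\nnn$ eventually stays in $H_+$ or eventually stays in $H_-$. Indeed,
$(t_n)_\nnn$ is then eventually monotone. Not being eventually constant, it
is eventually positive or eventually negative, and we may replace $u$ by $-u$.

In case (ii) there is nothing to show. In case (i), pick
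$z\in H\cap\inte B$. By \eqref{e:v}, infinitely many $v_n$ are nonzero. The
cluster points of the corresponding vectors $v_n/\|v_n\|$ form a nonempty
compact set $S\subseteq N_B(c)$. Choose $v\in\conv S\subseteq N_B(c)$ so that
$w:=P_Hv$ has least norm. Since $z\in\inte B$, we have $\scal{s}{z-c}<0$ for
all $s\in S$. So $\scal{w}{z-c}=\scal{v}{z-c}<0$, and $w\neq0$.
As $w$ is the projection of $0$ onto $P_H(\conv S)$,
\begin{equation}
(\forall s\in S)\quad\scal{w}{s}=\scal{w}{P_Hs}\ge\|w\|^2>0.
\end{equation}
Thus $\scal{w}{v_k}>0$ for all large $k$ with $v_k\neq0$. Because
$\scal{w}{v_k}=\scal{w}{a_k-a_{k+1}}$, we obtain for large $n$ that
\begin{equation}
\scal{w}{b_n-c}=\scal{w}{a_{n+1}-c}=\sum_{k>n}\scal{w}{v_k}>0.
\end{equation}
On the other hand, $\scal{w}{b-c}=\scal{v}{b-c}\le0$ for every $b\in B\cap H$.
The convex set $\menge{b\in B}{\scal{w}{b-c}>0}$ therefore misses $H$, and so
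it lies on one side of $H$. It contains $b_n$ for all large $n$, as required.

\emph{Step 2: the contradiction.}
By Step~1 and \eqref{e:key}, $(h_n)_\nnn$ is eventually nonincreasing. It
tends to $0$ and is not eventually $0$, so $h_n>0$ for all large $n$. Hence
$(t_n)_\nnn$ is eventually positive and increasing, which gives $t>0$. In
case (i), this contradicts \eqref{e:xc}. In case (ii),
Fact~\ref{f:poly}(ii) gives $-tu\in N_B(b_n)$ for large $n$, and then
$0\ge\scal{-tu}{c-b_n}=th_n>0$, which is absurd.
\end{proof}

\section{Cases involving epigraphs, halfspaces and polyhedra}
\label{s:cor}

We now read off the theorems of Bauschke and Dao.

\begin{corollary}[Epigraphs; {\cite[Theorem~4.3]{BD}} and
{\cite[Theorem~5.4]{BDNP}}]
Let $f\colon X\to\RR$ be convex and continuous, and let
$B=\epi f\subseteq X\times\RR$. Suppose that $A=X\times\RR_+$, or that
$\inf f<0$ and $A$ is $X\times\RR_-$ or $X\times\{0\}$. Then every DRA
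sequence converges finitely to a point in $A\cap B$.
\end{corollary}
\begin{proof}
In each case $A$ contains a point $(y,\rho)$ with $f(y)<\rho$. This point lies
in $\inte B$, so Theorem~\ref{t:main}(i) applies.
\end{proof}

\begin{corollary}[Halfspaces; {\cite[Theorem~4.5]{BD}}]
Let $A$ be a hyperplane or a halfspace, and let $B$ be a halfspace. Then
every DRA sequence either converges finitely to a point in $A\cap B$, or is
constant with $x_0\in B$ and $P_Ax_0\in A\cap B$.
\end{corollary}
\begin{proof}
If $A$ meets $\inte B$, use Theorem~\ref{t:main}(i). Otherwise, since $A$
meets $B$, we have $B=H_+$, after possibly replacing $u$ by $-u$ when $A=H$.
Then $T(a+tu)=a+\max\{t,0\}u$ for $a\in H$ and $t\in\RR$. So either $x_0\in B$
is fixed, or $x_1\in H=A\cap B$.
\end{proof}

\begin{corollary}[Polyhedra; {\cite[Theorem~8.7]{BD}} when $X=\RR^2$]
\label{c:poly}
Let $A$ be $H$ or $H_-$, and let $B$ be polyhedral at every point of
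$A\cap\bd B$. Then every DRA sequence converges finitely to a point
$x\in\Fix T$ with $P_Ax\in A\cap B$, unless
\begin{equation}
\label{e:exc}
A=H,\quad\text{$B$ has points strictly on both sides of $H$,}\quad
\text{and}\quad u\notin V:=\lspan(B-B).
\end{equation}
In particular, the conclusion holds whenever $\inte B\neq\varnothing$. If
\eqref{e:exc} holds, then some DRA sequence does not converge finitely.
\end{corollary}
\begin{proof}
If $B$ lies in $H_+$ or in $H_-$, use Theorem~\ref{t:main}(ii). Otherwise
$\reli B$ has points strictly on both sides of $H$, and hence meets $H$.
If $A=H_-$ or $\inte B\neq\varnothing$, then Theorem~\ref{t:main}(i) applies.

In the remaining case $A=H$, and we translate so that $0\in H\cap\reli B$.
Then $V=\lspan B$.

\emph{Case 1:} $u\in V$. Then $x_{n+1}=b_n+t_nu\in V$ for all $n$, and
$P_H=P_{H\cap V}$ on $V$. Apply Theorem~\ref{t:main}(i) to $(H\cap V,B)$ in
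the space $V$.

\emph{Case 2:} $u\notin V$. As $V\not\subseteq H$, we can write
$u=(\sin\theta)e+(\cos\theta)e'$ with unit vectors $e\in V$, $e'\in V^\perp$
and $0<\theta<\pi/2$. On the plane $E:=\lspan\{e,e'\}$, the maps $R_H$ and
$R_V$ are reflections across two lines at angle $\theta$. So $R_VR_H$ rotates
$E$ through $2\theta$, and $\frac12(\Id+R_VR_H)$ multiplies norms in $E$ by
$\cos\theta$. Near $0$ we have $R_B=R_V$. Every small
$x_0\in E\smallsetminus\{0\}$ thus gives $\|x_n\|=(\cos\theta)^n\|x_0\|$ for
all $n$.
\end{proof}

\begin{remark}
In $\RR^2$, condition \eqref{e:exc} says that $A$ is a line and that $B$ is a
segment, ray or line crossing $A$ obliquely at a relative interior point of
$B$. The behaviour of two lines is well known; see \cite[Fact~8.2]{BD}. The
discussion that introduces \cite[Theorem~8.7]{BD} assumes
$\inte B\neq\varnothing$, but the statement omits this assumption.
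Corollary~\ref{c:poly} covers the intended statement and every other case in
which the printed one is true.
\end{remark}

\begin{remark}
Polyhedrality cannot be dropped from Theorem~\ref{t:main}(ii); see
\cite[Example~4.4]{BD}. Without Slater's condition, finite convergence can
also fail for a line and a polyhedron with nonempty interior in $\RR^3$; see
\cite[Example~8.8]{BD}.
\end{remark}

\section{When $B$ is finite}
\label{s:finite}

This section is independent of the previous two. We assume that
\begin{equation}
\boxed{\text{$B$ is finite.}}
\end{equation}
The first result contains \cite[Theorem~7.1]{BD}, where $A$ is an affine
subspace or a halfspace.

\begin{theorem}
Let $A$ be a polyhedron. Then every DRA sequence with $x_{n+1}-x_n\to0$
converges finitely to a point $x\in\Fix T$ with $P_Ax\in A\cap B$.
\end{theorem}
\begin{proof}
We have $b_n-a_n=x_{n+1}-x_n\to0$, and $a_{n+1}-a_n\to0$ because $P_A$ is
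nonexpansive. So $b_{n+1}-b_n\to0$. Hence $b_n$ is eventually equal to some
$b\in B$, and $a_n\to b\in A$. For large $n$, Fact~\ref{f:poly}(i) gives
$x_{n+1}-b=x_n-a_n\in N_A(a_n)\subseteq N_A(b)$. Therefore
$a_{n+1}=b=b_{n+1}$, that is, $x_{n+2}=x_{n+1}$.
\end{proof}

The second result is \cite[Theorem~7.5]{BD}. Its proof condenses the
original argument.

\begin{theorem}
Let $A$ be $H$ or $H_-$, and let $B$ be contained in $H_+$ or in $H_-$.
Then every DRA sequence satisfies one of the following:
\begin{enumerate}
\item It converges finitely to a point $x\in\Fix T$ with $P_Ax\in A\cap B$.
\item $A\cap B=\varnothing$, $\|x_n\|\to+\infty$, and $(P_Ax_n)_\nnn$
converges finitely to a point of $A$ at least distance from $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (i) fails. If $A=H_-$, then $t_n\ge0$ for all $n\ge1$. Indeed,
for $B\subseteq H_+$ this follows from $x_n\in B+\RR_+u$, and for
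$B\subseteq H_-$ any $x_n\in A$ would give $x_{n+1}\in A\cap B$. After
discarding $x_0$, we may thus use \eqref{e:step} for either choice of $A$.
Since $b_n$ is at least as close to $a_n-t_nu$ as $b_{n-1}$ is,
\begin{equation}
\label{e:fin}
\|a_n-a_{n+1}\|^2+(t_n+h_n)^2\le(t_n+h_{n-1})^2.
\end{equation}
If $h_n$ were eventually $0$, then $t_n$ and $a_n$ would be eventually
constant. So $h_n\neq0$ infinitely often. The $h_n$ take finitely many values
and do not change sign, whence $t_n\to+\infty$ or $t_n\to-\infty$. The latter
requires $A=H$, in which case we replace $u$ by $-u$. Thus $t_n\to+\infty$,
$\|x_n\|\to+\infty$, and $B\subseteq H_+$.

By \eqref{e:fin}, $(h_n)_\nnn$ is eventually nonincreasing, hence eventually
equal to some $h>0$. By \eqref{e:fin} again, $a_n$ is eventually equal to some
$a$, and $a+hu\in B$. For $b\in B$ and large $n$, the choice of $b_n$ gives
$(t_n+h)^2\le\|a-P_Hb\|^2+(t_n+\scal{b}{u})^2$. Letting $n\to+\infty$ yields
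$\scal{b}{u}\ge h$. So the distance between $A$ and $B$ is $h>0$, and it is
attained at $a$.
\end{proof}

\section{Open problems}
\label{s:open}

Theorem~\ref{t:main}(i) answers three questions in \cite[Section~9]{BD}
affirmatively. These are P1 (an epigraph and an arbitrary hyperplane or
halfspace, with Slater's condition retained), P3 (intersections of balls,
without the uniqueness assumption), and P5 (a halfspace and a locally
polyhedral set). Corollary~\ref{c:poly} answers the part of P4 that concerns
Theorem~8.7. Step~1 relies on the fact that a hyperplane has two sides, and
our argument leaves the following questions unanswered.
\begin{itemize}
\item[\bf Q1]
Does $A\cap\inte B\neq\varnothing$ imply finite convergence for every affine
subspace $A$ and every closed convex set $B$?
\item[\bf Q2]
Can the number of steps in Theorem~\ref{t:main}(i) be bounded in terms of
simple geometric data?
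\end{itemize}

\end{document}
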